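# Tensor train completion: the radius of convergence of Riemannian gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far from a tensor train the Riemannian gradient descent, with its closed-form step size, may be started when only the Frobenius distance is controlled. For an $n\times\dots\times n$ tensor of order $d$ with $N$ random entries observed, the known relative radius is of order $N/n^d$. For fixed order, coherence and conditioning, and $n\log n\lesssim N\lesssim n^{\min(3/2,\,d/(d-1))}$, we show that the optimal radius is of order $\sqrt N/n$, whatever $d$ is. Convergence holds although, for $d\ge3$, the restricted isometry property can fail inside this ball. A constant factor further out, we construct trajectories that remain there forever. In particular, the radius known for matrices since 2016 cannot be improved in this range.

## 1. Introduction

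A standard way to complete a tensor $\mathbf A$ of tensor train (TT) rank $\mathbf r$ is to minimize the residual over the manifold $\mathcal M_{\mathbf r}$ of tensors of that rank [7–9]. Let $\Omega$ consist of $N$ multi-indices drawn uniformly from $[n]^d$ with replacement, and let $\rho=N/n^d$. The sampling operator $\mathcal R_\Omega$ multiplies each entry by the number of times it was drawn. With $\mathcal P_{\mathbf X}$ the orthogonal projection onto the tangent space $T_{\mathbf X}$, the Riemannian gradient descent (RGD) is
$$
\mathbf X_{t+1}=\operatorname{TT-SVD}_{\mathbf r}\Big(\mathbf X_t-\frac{\|\mathbf G_t\|_F^2}{\langle\mathcal R_\Omega\mathbf G_t,\mathbf G_t\rangle_F}\,\mathbf G_t\Big),\qquad \mathbf G_t=\mathcal P_{\mathbf X_t}\mathcal R_\Omega(\mathbf X_t-\mathbf A). \tag{1}
$$
If $\mathbf G_t=0$, the iterate stays where it is.

The local theory of (1) began with matrices. In the next two statements, $\|\mathcal R_\Omega\|$ is bounded, and $\rho^{-1}\mathcal R_\Omega$ has the restricted isometry property (RIP) on $T_{\mathbf A}$ with a sufficiently small constant. We write $\sigma$ for the least positive singular value of the unfoldings of $\mathbf A$.

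**Theorem 1.1** (Wei, Cai, Chan and Leung [2, Theorem 2.2]). *For $d=2$, the RGD converges linearly to $\mathbf A$ if $\|\mathbf X_0-\mathbf A\|_F\le c\sqrt\rho\,\sigma$.*

A radius of the same order appears in the recent work of Cai, Lu and You [3, Theorem 4.1]. Budzinskiy and Zamarashkin treated all orders, and showed that $O(n\log n)$ samples give the RIP when the core coherence is bounded.

**Theorem 1.2** ([1, Theorem 3.3]). *For every $d$, the RGD converges linearly to $\mathbf A$ if $\|\mathbf X_0-\mathbf A\|_F\le c_d\,\rho\,\sigma$.*

Unlike most guarantees for nonconvex completion, these theorems neither modify the algorithm nor require an incoherent starting point. The price is a small ball: at $N\asymp n\log n$, the relative radius in Theorem 1.2 is $n^{1-d}\log n$.

*What is the actual radius of convergence of (1), and does its exponent depend on the order?* We have not found this question in the literature, nor any upper bound on the radius under uniform sampling. We answer it in three steps:

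1. we show that the iterates approach a copy of $\mathbf A$ with a few slices erased, which gives convergence from the distance $\sqrt N/n$;
2. we identify a low-dimensional map that governs (1) at that distance, and show that it has bounded non-convergent orbits;
3. we show that such orbits persist under random sampling.

Section 2 fixes the notation. Section 3 states the results and compares them with earlier ones. Section 4 contains the main proofs, and Section 5 describes what remains open. Appendix A reviews guarantees of a different kind.

## 2. Notation and preliminaries

We write $X^{\langle k\rangle}$ for the $n^k\times n^{d-k}$ unfolding of $\mathbf X$, and $|\cdot|$ for the Euclidean or Frobenius norm of a vector or matrix. The truncated TT-SVD is quasi-optimal: its error is at most $\sqrt{d-1}$ times the distance to the tensors of TT rank at most $\mathbf r$ [7].

Let $\mathbf U_k$ $(k<d)$ and $\mathbf V_k$ $(k>1)$ be the left- and right-orthogonal cores of $\mathbf A$. Its *core coherence* [1] is
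$$
\mu_C(\mathbf A)=\max_{k,i}\Big\{\frac{nr_{k-1}}{r_k}\|\mathbf U_k(:,i,:)\|_2^2,\ \frac{nr_k}{r_{k-1}}\|\mathbf V_k(:,i,:)\|_2^2\Big\}.
$$
We assume
$$
\mu_C(\mathbf A)\le\mu,\qquad \|\mathbf A\|_F\le\kappa\min_k\sigma_{r_k}(A^{\langle k\rangle}), \tag{2}
$$
so that $r_k\le\kappa^2$. Unless stated otherwise, the positive constants $c,C$ depend only on $d,\mu,\kappa$ and may change from line to line. We put
$$
D=N/n,\qquad \epsilon_\star=\sqrt N/n=\sqrt{D/n}.
$$

It is convenient to average instead of summing. Let
$$
\langle\mathbf X,\mathbf Z\rangle=n^{-d}\langle\mathbf X,\mathbf Z\rangle_F,\qquad \langle\mathbf X,\mathbf Z\rangle_\Omega=\frac1N\sum_{\omega\in\Omega}\mathbf X_\omega\mathbf Z_\omega,
$$
with the corresponding (semi)norms, and scale $\mathbf A$ so that $\|\mathbf A\|=1$. Given $\mathbf X$, let $\mathbf E=\mathbf X-\mathbf A$ and $\mathbf Y=\rho^{-1}\mathcal P_{\mathbf X}\mathcal R_\Omega\mathbf E$. The step in (1) is $-\alpha\mathbf Y$, where $\alpha=\|\mathbf Y\|^2/\|\mathbf Y\|_\Omega^2$. We have
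$$
\langle\mathbf Y,\mathbf W\rangle=\langle\mathbf E,\mathbf W\rangle_\Omega\quad(\mathbf W\in T_{\mathbf X}),\qquad \alpha\|\mathbf Y\|^2\le\|\mathbf E\|_\Omega^2. \tag{3}
$$
The second relation follows from the first with $\mathbf W=\mathbf Y$ and Cauchy–Schwarz. The same choice shows that $\alpha$ is defined whenever $\mathbf Y\ne0$.

A *vertex* is a pair $v=(k,i)\in[d]\times[n]$, and a multi-index is identified with its $d$ vertices. Let $\deg v$ count the samples containing $v$. For $v\ne w$, let $M_{vw}$ count those containing both, and put $M_{vv}=0$. For weights $u_v\ge0$, define
$$
q_u(\omega)=\Big(\sum_{v\ne w\in\omega}u_v^2u_w^2\Big)^{1/2},\qquad\text{so that}\qquad N\|q_u\|_\Omega^2=\sum_{v,w}M_{vw}u_v^2u_w^2. \tag{4}
$$

The operator $\Pi_v$ keeps the slice $\{\omega\ni v\}$ of a tensor and erases the rest. The root mean square of this slice is $s_v(\mathbf Z)=\sqrt n\,\|\Pi_v\mathbf Z\|$. Thus $\frac1n\sum_vs_v(\mathbf Z)^2=d\|\mathbf Z\|^2$.

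TT cores are families $G=(G_v)$ of matrices $G_{(k,i)}\in\mathbb R^{r_{k-1}\times r_k}$, normed by $\|G\|^2=\frac1n\sum_v|G_v|^2$. They represent the tensor $[G]$ with entries $G_{(1,i_1)}\cdots G_{(d,i_d)}$. The norm of $[G]$ is at most the product of the norms of its $d$ cores. Hence, for $G$ and $\Xi$ of bounded norm,
$$
[G+\Xi]=[G]+J_G\Xi+O(\|\Xi\|^2), \tag{5}
$$
where $J_G$ is the differential of $G\mapsto[G]$. We write $\mathbf A=[G^\star]$, with $G^\star_{(k,i)}=\sqrt n\,\mathbf U_k(:,i,:)$ for $k<d$. By (2), $|G^\star_v|\le C$ in all $d$ modes, and so $|\mathbf A_\omega|\le C$.

## 3. Our contributions

### 3.1. Convergence from every point of a ball

Define
$$
\bar\epsilon=\begin{cases}\epsilon_\star,&\mathbf r=(1,\dots,1),\\ \min\{\epsilon_\star,\ \rho^{1/(2d)}\},&\text{otherwise.}\end{cases}
$$
For every rank, $\bar\epsilon=\sqrt N/n$ when $N\le n^{d/(d-1)}$.

**Theorem 3.1.** *Let $\mathbf A\in\mathcal M_{\mathbf r}$ satisfy (2), and let $Cn\log n\le N\le n^{3/2}$. With probability at least $1-Cn^{-2}$, the following holds simultaneously for all $\mathbf X_0\in\mathcal M_{\mathbf r}$ with*
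$$
\epsilon:=\|\mathbf X_0-\mathbf A\|_F/\|\mathbf A\|_F\le c\,\bar\epsilon.
$$
*The iterates (1) stay in $\mathcal M_{\mathbf r}$, and their relative errors never exceed $2\epsilon$. For $0<\delta<1$, the relative error is at most $\delta\epsilon$ whenever*
$$
t\ge C\big(\rho^{-1}\epsilon^{2d-2}+\log(2/\delta)\big).
$$

At $N\asymp n\log n$, this enlarges the radius of Theorem 1.2 from $n^{1-d}\log n$ to $\sqrt{\log n/n}$. For $d=3$ and $N=n^{3/2}$, it goes from $n^{-3/2}$ to $n^{-1/4}$. For $d=2$ we recover the radius of Theorem 1.1.

The proofs in [1–3] transport the RIP to neighboring tangent spaces. For $d\ge3$, this cannot give Theorem 3.1. Take the all-ones tensor and a sample $\omega$, and multiply $d-1$ of the slices through $\omega$ by $\epsilon\sqrt n$. The result $\mathbf X$ is at distance $O(\epsilon)$ from $\mathbf A$. If $v$ is the remaining vertex of $\omega$, the tangent vector $\mathbf Z=\Pi_v\mathbf X$ satisfies
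$$
\|\mathbf Z\|_\Omega^2/\|\mathbf Z\|^2\ge c\rho^{-1}\epsilon^{2d-2}.
$$
At $\epsilon\asymp\epsilon_\star$, the right-hand side is of order $D^{d-2}$.

Our substitute is to measure the distance to a tensor that vanishes on such samples. The distance estimate has the form familiar from Polyak's step size [10]. Slice norms are controlled through a scaling symmetry, as in the balancing identities of Du, Hu and Lee [11].

### 3.2. Trajectories that never converge

For $r$ dividing $n$, split $[n]$ into equal parts $I_1,\dots,I_r$, and let $\mathbf A^{(r)}$ be the indicator of $I_1^d\cup\dots\cup I_r^d$. It has TT rank $(r,\dots,r)$ and satisfies (2) with $\mu=r$ and $\kappa=\sqrt r$. In particular, $\mathbf A^{(1)}$ is the all-ones tensor.

**Theorem 3.2.** *Fix $d\ge2$ and $r\ge1$. Let $\mathbf A=\mathbf A^{(r)}$ and $Cn\log n\le N\le cn^{3/2}$. With probability at least $1-Cn^{-2}$, there is a trajectory of (1) in $\mathcal M_{\mathbf r}$ such that*
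$$
c\,\frac{\sqrt N}{n}\le\frac{\|\mathbf X_t-\mathbf A\|_F}{\|\mathbf A\|_F}\le C\,\frac{\sqrt N}{n}\qquad\text{for all }t\ge0.
$$

The radius of convergence at these tensors is therefore of exact order $\sqrt N/n$. This holds throughout the range of Theorem 3.2 if $d\le3$ or $r=1$, and for $N\le n^{d/(d-1)}$ otherwise. For matrices, it shows that the factor $\sqrt\rho$ in [2, 3] is necessary for the iteration (1).

The gradient stays bounded away from zero along our trajectory, so the failure is not caused by a critical point. One large slice suppresses the factors that share a sample with it, and the step size then alternates between small and large values. Degenerate observed rows also underlie the barriers of Dai, Milenkovic and Kerman [12]. Our persistence argument is in the spirit of covering relations [13]. The use of two inverse branches to control a neutral direction is borrowed from blenders [14].

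### 3.3. Properties of the sample

Both theorems are deterministic consequences of the following lemma.

**Lemma 3.3.** *Let $C\log n\le D\le\sqrt n$. With probability at least $1-Cn^{-2}$:*

1. *$\big|\|\mathbf Z\|_\Omega^2-\|\mathbf Z\|^2\big|\le C\sqrt{\log n/D}\,\|\mathbf Z\|^2$ for all $\mathbf Z\in T_{\mathbf A}$.*
2. *$|\deg v/D-1|\le C\sqrt{\log n/D}\le1$ and $M_{vw}\le7$ for all $v,w$.*
3. *For every set $H$ of at most $\sqrt n$ vertices, at most $8|H|$ samples have three or more vertices in $H$.*
4. *If $4dD^2\le n$, there is a vertex $o$ in the first mode for which the sets $\omega\setminus o$, over the samples $\omega\ni o$, are pairwise disjoint. Their union $\mathcal N$ satisfies $\sum_{w\in\mathcal N}M_{vw}\le C\log n$ for all $v\ne o$.*

*Proof.* By [1, Theorem 3.8], the RIP holds on $T_{\mathbf A}$ with constant $\varepsilon<1$ and probability at least $1-2n^{-d}$ once $N\ge\frac{16}3\varepsilon^{-2}\mu^{d-1}\big(\sum_kr_{k-1}nr_k\big)d\log n$. This gives (1) of the lemma.

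The degree bound is Chernoff's inequality. Also $\mathbb P(M_{vw}\ge8)\le(D/n)^8\le n^{-4}$, and there are at most $(dn)^2$ pairs.

If $|H|=s\le\sqrt n$, the count in item 3 is binomial with mean at most $Ns^3/n^3\le s/\sqrt n$. It reaches $8s$ with probability at most $n^{-4s}$, and there are at most $(dn)^s$ such sets.

For item 4, condition on the first coordinates of the samples. Each first-mode vertex of degree at most $2D$ has the disjointness property with probability at least $1-2dD^2/n\ge1/2$, independently of the others. Next, fix any $o$ and $v$, and condition on the at most $2D$ samples containing $o$. The number of other samples that contain $v$ and meet $\mathcal N\setminus v$ is binomial with mean at most $4dD^2/n\le1$. It exceeds $\log n$ with probability $O(n^{-4})$. A union bound over $o$ and $v$ finishes the proof. ∎

## 4. Proofs of main results

From now on, the conclusions of Lemma 3.3 are assumed.

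### 4.1. Local estimates

**Lemma 4.1.** *Let $\mathbf X\in\mathcal M_{\mathbf r}$ and $\|\mathbf E\|\le c$. Then $\mathbf X=[G]$ with $G=G^\star+\Delta$, $\|\Delta\|\le C\|\mathbf E\|$ and $|G_v|\le Cs_v(\mathbf X)$. Every $\mathbf Z\in T_{\mathbf X}$ equals $J_G\Xi$ for some $\Xi$ with $\|\Xi\|\le C\|\mathbf Z\|$. If also $\|\mathbf Z\|\le c$, then*
$$
\operatorname{TT-SVD}_{\mathbf r}(\mathbf X+\mathbf Z)=\mathbf X+\mathbf Z+O(\|\mathbf Z\|^2)\in\mathcal M_{\mathbf r}.
$$
*The constants do not depend on $\mu$.*

*Proof.* Let $U_{\le k}$ and $V_{>k}$ be the orthonormal interface matrices of $\mathbf A$, and set
$$
\hat X_k=X^{\langle k\rangle}V_{>k}\big(U_{\le k}^TX^{\langle k\rangle}V_{>k}\big)^{-1}.
$$
For $k<d$, take the core with left unfolding $\sqrt n\,(I_n\otimes U_{\le k-1})^T\hat X_k$. Take $n^{-(d-1)/2}U_{\le d-1}^TX^{\langle d-1\rangle}$ as the last core.

On the ambient ball $\|\mathbf X-\mathbf A\|\le1/(2\kappa)$, the inverted matrices have singular values at least $n^{d/2}/(2\kappa)$. These formulas therefore define a smooth map with derivative bounded by $C$, and it sends $\mathbf A$ to $G^\star$.

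For $\mathbf X\in\mathcal M_{\mathbf r}$, the matrix $\hat X_kU_{\le k}^T$ is a projector onto the range of $X^{\langle k\rangle}$. That range lies in the range of $I_n\otimes\hat X_{k-1}$, so the cores multiply to $\mathbf X$. This gives $\Delta$, and differentiation gives $\Xi$.

The slice of $\mathbf X$ at $v$ is $G_v$ multiplied on both sides by interface matrices of $G$. After normalization, their least singular values are at least $\kappa^{-1}-C\|\Delta\|$. Hence $|G_v|\le Cs_v(\mathbf X)$. The last assertion follows from (5) and quasi-optimality; the ranks cannot drop within distance $1/\kappa$ of $\mathbf A$. ∎

**Lemma 4.2.** *Let $\mathbf X\in\mathcal M_{\mathbf r}$ and $\|\mathbf E\|\le2\epsilon\le c\epsilon_\star$. Then*
$$
\|\mathbf E\|_\Omega\ge\tfrac12\|\mathbf E\|,\qquad \|\mathbf Z\|_\Omega^2\le\Lambda\|\mathbf Z\|^2\quad(\mathbf Z\in T_{\mathbf X}),
$$
*where $\Lambda=C(1+\rho^{-1}\epsilon^{2d-2})$. Consequently $\|\mathbf Y\|\le\sqrt\Lambda\,\|\mathbf E\|_\Omega$ and $\alpha\ge1/\Lambda$.*

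*Proof.* Let $u_v=|\Delta_v|$ and $\mathbf L=J_{G^\star}\Delta$. If at most one vertex of $\omega$ has $u_v>1$, expanding the product gives $|\mathbf E_\omega-\mathbf L_\omega|\le Cq_u(\omega)$. Otherwise $|\mathbf L_\omega|\le C\max_{v\in\omega}u_v\le Cq_u(\omega)$. In both cases $|\mathbf L_\omega|\le|\mathbf E_\omega|+Cq_u(\omega)$.

By (4), $\|q_u\|_\Omega\le C\|\mathbf E\|^2/\epsilon_\star$. The RIP at $\mathbf A$ and (5) give $\|\mathbf L\|_\Omega\ge\frac34\|\mathbf E\|$. The first claim follows.

For the second claim, note that
$$
(J_G\Xi)_\omega^2\le C\sum_{v\in\omega}|\Xi_v|^2\prod_{w\in\omega\setminus v}(1+u_w^2).
$$
Any two vertices lie together in at most seven samples. So, for fixed $v$, the products sum over the samples $\omega\ni v$ to at most
$$
2D+7\sum_{j=1}^{d-1}\Big(\sum_wu_w^2\Big)^j\le C\big(D+(n\epsilon^2)^{d-1}\big).
$$
Divide by $N$ and use Lemma 4.1. The consequences follow from (3) and the definition of $\alpha$. ∎

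### 4.2. Convergence from every point of a ball

For a set $F$ of vertices, let $\mathbf A_F$ be $\mathbf A$ with the slices in $F$ erased. Then $\|\mathbf A-\mathbf A_F\|^2\le C|F|/n$.

**Lemma 4.3.** *There is $\eta_0>0$, depending only on $d,\mu,\kappa$, such that for every $K\ge1$ the following holds with some $c_K>0$. Let $\epsilon\le c_K\bar\epsilon$ and $\epsilon/2\le\|\mathbf E\|\le2\epsilon$. Suppose that $|F|\le\eta_0^2n\epsilon^2$, and that $F$ contains every sample having three or more vertices with $s_v(\mathbf X)>K$. Then*
$$
\|\mathbf A-\mathbf A_F\|\le\epsilon/4,\qquad \langle\mathbf Y,\mathbf X-\mathbf A_F\rangle\ge\tfrac34\|\mathbf E\|_\Omega^2.
$$

*Proof.* The first bound holds when $\eta_0$ is small. Put
$$
\Xi_v=\Delta_v+1_F(v)G_v^\star,\qquad u_v=|\Delta_v|+1_F(v),\qquad \mathbf W=J_G\Xi.
$$
Then $\mathbf A_F=[G-\Xi]$ and $\|\Xi\|\le C\epsilon$. By (5), $\mathbf X-\mathbf A_F=\mathbf W+O(\epsilon^2)$.

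If a sample $\omega$ lies in $F$, then $\Xi_v=G_v$ at each of its vertices. Therefore
$$
\mathbf W_\omega=d\,\mathbf X_\omega=d\,\mathbf E_\omega+d\,\mathbf A_\omega,
$$
however large the cores are.

Any other sample has $u_v\le CK$ at all but at most two vertices. Expand $\mathbf W_\omega-\mathbf E_\omega$ in $\Delta$ and $\Xi$. The linear terms add up to $|\omega\cap F|\,\mathbf A_\omega$. Each remaining term involves at least two distinct vertices, and keeping its two largest weights bounds it by $C_Kq_u(\omega)$.

For both kinds of samples we obtain
$$
\mathbf E_\omega\mathbf W_\omega\ge\mathbf E_\omega^2-|\mathbf E_\omega|\big(C\,1_{\omega\cap F\ne\emptyset}+C_Kq_u(\omega)\big). \tag{6}
$$
At most a fraction $2|F|/n$ of the samples meet $F$, and $\|q_u\|_\Omega\le C\epsilon^2/\epsilon_\star$. By (3) and Lemma 4.2,
$$
\langle\mathbf Y,\mathbf X-\mathbf A_F\rangle\ge\|\mathbf E\|_\Omega\Big(\|\mathbf E\|_\Omega-C\eta_0\epsilon-C_K\epsilon^2/\epsilon_\star-C\epsilon^2\sqrt\Lambda\Big). \tag{7}
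$$
Here $\|\mathbf E\|_\Omega\ge\epsilon/4$ and $\epsilon^2\Lambda\le C(\epsilon^2+\epsilon^{2d}/\rho)$. Choosing first $\eta_0$ and then $c_K$ proves the lemma when $\bar\epsilon\le\rho^{1/(2d)}$.

In rank one we avoid the last term of (7) by projecting exactly. Split each factor $\Xi_k$ into an $O(\epsilon)$ multiple of $G_k$ and a part orthogonal to $G_k$. The projection $\mathcal P_{\mathbf X}$ annihilates products with two or more orthogonal parts and fixes the others. Hence
$$
\mathcal P_{\mathbf X}(\mathbf X-\mathbf A_F)=J_G\Xi'+\vartheta\mathbf X,\qquad \Xi_k'=(1+O(\epsilon))\,\Xi_k,\quad \vartheta=O(\epsilon^2).
$$
Use this tensor in place of $\mathbf W$. On samples inside $F$ it equals $(d+O(\epsilon))\mathbf X_\omega$, so (6) persists. On the others it differs from $\mathbf W_\omega$ by at most
$$
C\epsilon\sum_{v\in\omega}u_v+C_Kq_u(\omega)+C\epsilon^2(1+|\mathbf E_\omega|).
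$$
Thus (7) holds with $C\epsilon^2(1+\|\mathbf E\|_\Omega)$ as its last term, which suffices. ∎

The set of large slices changes with time. We choose $F$ in hindsight, after showing that few slices ever become large.

*Proof of Theorem 3.1.* We show that the error falls to $\epsilon/2$ within $C\Lambda$ steps, without exceeding $2\epsilon$. The constant $K$ will be fixed below. Let
$$
H_T=\{v:\ s_v(\mathbf X_t)>K\text{ for some }t\le T\}.
$$
As long as the error has stayed above $\epsilon/2$, we prove by induction on $T$ that
$$
\max_{t\le T}\|\mathbf E_t\|\le2\epsilon,\qquad |H_T|\le\eta_0^2n\epsilon^2/(8d). \tag{8}
$$

Assume (8), and let $F$ be the union of the samples with three or more vertices in $H_T$. Since $|H_T|\le D\le\sqrt n$, Lemma 3.3 gives $|F|\le8d|H_T|$. So Lemma 4.3 applies, with this one set $F$, at every $t\le T$. In particular $\mathbf Y_t\ne0$.

Write $\mathbf Z_t=-\alpha_t\mathbf Y_t$ and $\mathbf X_{t+1}=\mathbf X_t+\mathbf Z_t+\mathbf R_t$. By (3), $\|\mathbf Z_t\|^2\le\alpha_t\|\mathbf E_t\|_\Omega^2$, and hence
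$$
\|\mathbf X_t+\mathbf Z_t-\mathbf A_F\|^2\le\|\mathbf X_t-\mathbf A_F\|^2-\tfrac12\alpha_t\|\mathbf E_t\|_\Omega^2.
$$
This forces $\|\mathbf Z_t\|\le5\epsilon$. Lemma 4.1 then gives $\mathbf X_{t+1}\in\mathcal M_{\mathbf r}$ and $\|\mathbf R_t\|\le C\|\mathbf Z_t\|^2$. The retraction adds at most $C\epsilon\|\mathbf Z_t\|^2$ to the squared distance, so
$$
\|\mathbf X_{t+1}-\mathbf A_F\|^2\le\|\mathbf X_t-\mathbf A_F\|^2-\tfrac14\alpha_t\|\mathbf E_t\|_\Omega^2.
$$
Sum over $t$, using $\|\mathbf X_0-\mathbf A_F\|\le5\epsilon/4$ and $\|\mathbf E_t\|_\Omega\ge\epsilon/4$:
$$
\|\mathbf E_{T+1}\|\le\tfrac32\epsilon,\qquad \sum_{t\le T}\|\mathbf Z_t\|^2\le7\epsilon^2,\qquad \sum_{t\le T}\alpha_t\le112. \tag{9}
$$

It remains to bound $H_{T+1}$. Scaling a slice preserves the TT rank, so $\Pi_v\mathbf X\in T_{\mathbf X}$. By (3),
$$
s_v(\mathbf X+\mathbf Z)^2=s_v(\mathbf X)^2+s_v(\mathbf Z)^2+\frac{2\alpha}D\sum_{\omega\in\Omega,\ \omega\ni v}\mathbf X_\omega(\mathbf A_\omega-\mathbf X_\omega).
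$$
Each summand is at most $\mathbf A_\omega^2/4$, so the last term is at most $C\alpha$. Iterate this bound, using $\sqrt{(p+q)^2+s}\le\sqrt{p^2+s}+q$ for $p,q,s\ge0$ to separate the retraction errors. We get $\max_{t\le T+1}s_v(\mathbf X_t)\le C_1+u_v$, where
$$
u_v=s_v(\mathbf E_0)+\Big(\sum_{t\le T}s_v(\mathbf Z_t)^2\Big)^{1/2}+\sum_{t\le T}s_v(\mathbf R_t).
$$
Minkowski's inequality and (9) give $\sum_vu_v^2\le C_2n\epsilon^2$.

Neither $C_1$ nor $C_2$ depends on $K$. Fix $K\ge2C_1$ with $4C_2/K^2\le\eta_0^2/(8d)$. Markov's inequality then proves (8) for $T+1$. With empty sums, the same argument proves it for $T=0$.

Since $\alpha_t\ge1/\Lambda$, (9) shows that the error is halved within $112\Lambda$ steps. Now restart the argument. Halving number $j+1$ takes at most $C\big(1+\rho^{-1}(2^{-j}\epsilon)^{2d-2}\big)$ steps, and summing over $j$ gives the theorem. ∎

### 4.3. Trajectories that never converge: a model

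For $z=(a,y)\in\mathbb R\times\mathbb R^{d-1}$, let $f=a\,y_1\cdots y_{d-1}$ and $R(z)=(f,\,y-\mathbf 1)$. The analog of (1) for the residual $R$ is
$$
\gamma(z)=R'(z)^TR(z),\qquad \alpha(z)=\frac{|\gamma|^2}{|R'\gamma|^2},\qquad \phi(z)=z-\alpha(z)\gamma(z).
$$
Let $B(z)=\partial\gamma_y/\partial y$. We work in the invariant subspace $y=(b,c,\dots,c)$, with $m=d-2$ copies of $c$. In this subsection $c$ denotes that coordinate, and everything concerning it is omitted when $m=0$. Explicitly,
$$
\gamma_a=\frac{f^2}a,\quad \gamma_b=\frac{f^2}b+b-1,\quad \gamma_c=\frac{f^2}c+c-1,\quad B_{ii}=1+\frac{f^2}{y_i^2},\quad B_{ij}=\frac{2f^2}{y_iy_j}\ \ (i\ne j).
$$

**Lemma 4.4.** *There are a nonempty compact set $S$ in this subspace and $\delta_0>0$ such that:*

1. *$a\ne0$ and $\gamma\ne0$ on $S\cup\phi(S)$.*
2. *On each closed ball of radius $\delta_0$ centered in $S$, the map $\phi^2$ has a continuous right inverse with values in $S$.*
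3. *For $z_-\in S$, put $z=\phi(z_-)$, $\alpha_1=\alpha(z_-)$ and $\alpha_2=\alpha(z)$. Then $|(1-\alpha_2)(1-\alpha_1)|\ge2$, and all singular values of $(I-\alpha_2B(z))(I-\alpha_1B(z_-))$ are at least $2$.*

*Proof.* For a large constant $a_0$, consider the set
$$
\mathcal B=\{a_0\le|a|\le4a_0,\quad 2.9\le a^2b\le3.5,\quad 0\le a^2(1-c)\le2\}.
$$
Let $z_+$ lie in a small neighborhood of $\mathcal B$, so that $w_+=a_+^2b_+\in[2.8,4]$. We construct two chains $z_-\mapsto z\mapsto z_+$.

If $z'=z-\alpha\gamma(z)\ne z$, then $\alpha=\alpha(z)$ is equivalent to each of the equations
$$
|R'(z)(z'-z)|^2=|z'-z|^2/\alpha,\qquad \big\langle R(z)+R'(z)(z'-z),\,R'(z)(z'-z)\big\rangle=0. \tag{10}
$$
The small parameter will be $h=a^{-2}$, where $a$ is the first coordinate of the middle point $z$. In the rescaled unknowns named below, all equations are analytic at $h=0$. The implicit function theorem is applied uniformly over compact ranges of the other parameters.

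*The long step $z\mapsto z_+$.* Take $\theta=a_+/a\in[-2,-1/2]$ as a parameter. The first component of $z_+=z-\alpha_2\gamma(z)$ gives $\alpha_2=(1-\theta)a^2/f^2$. The other components are
$$
\gamma_b=(b-b_+)/\alpha_2,\qquad \gamma_c/h=(c-c_+)/(h\alpha_2).
$$
In the unknowns $\tilde b=b/h$ and $\tilde c=(1-c)/h$, they reduce at $h=0$ to the nondegenerate system $\tilde b=1$, $\tilde c=\tilde b^2$. Thus, up to factors $1+O(h)$,
$$
b=h,\qquad 1-c=h,\qquad f^2=h,\qquad \alpha_2=(1-\theta)h^{-2}.
$$

The first equation in (10), divided by $f^2$, becomes
$$
(\theta-2+w_+/\theta^2)^2=1-\theta+O(h).
$$
Substitute $\theta=1-u^2$. At $h=0$, the expression in parentheses equals $u$ exactly when
$$
w_+=\psi(u):=(1-u^2)^2(1+u+u^2).
$$
The derivative of $\psi$ does not vanish for $|u|>1$. Moreover, $\psi(1.3)$ and $\psi(-1.5)$ are below $2.8$, while $\psi(1.4)$ and $\psi(-1.6)$ exceed $4$. There are therefore two simple roots, and they persist for small $h$:
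$$
u\in(1.3,\,1.4),\ \ |\theta|\in(0.69,\,0.96);\qquad u\in(-1.6,\,-1.5),\ \ |\theta|\in(1.25,\,1.56). \tag{11}
$$
For either root,
$$
\gamma_b(z)=-\tau h^3+O(h^4),\qquad \gamma_c(z)=O(h^3),\qquad \tau=1+1/u\in[1/3,\,2].
$$

*The short step $z_-\mapsto z$.* Write
$$
b_-=wb,\qquad a=(1-P)a_-,\qquad c=(1-Q)c_-,
$$
with a parameter $w\in[2,4]$. In the unknowns $\alpha_1/h$, $P/h^3$ and $Q/h^2$, the system $z=z_--\alpha_1\gamma(z_-)$ is triangular and nondegenerate at $h=0$. Up to factors $1+O(h)$, its solution is
$$
\alpha_1=h,\qquad P=w^2h^3,\qquad Q=(w^2-1)h^2,\qquad\text{with }\ \gamma_b(z_-)=w-1.
$$

Put $L=P+mQ$. Apply the second equation in (10) at $z_-$ and divide by $f^2$. With $f$ and $\gamma$ evaluated at $z$, it reads exactly
$$
\frac{(w-1+wL)(1-wL)}{(1-P)^2(1-Q)^{2m}}=(w-1)\Big(1-\frac{b\gamma_b}{f^2}\Big)+\frac{mQ}{1-Q}\Big(1-\frac{c\gamma_c}{f^2}\Big).
$$
The terms $w-1$ cancel, and we are left with
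$$
L(4w-2-w^2)=(w-1)\tau h^3+mQ+O(hL).
$$

If $m=0$, divide by $h^3$. The limiting equation is $w^2(4w-2-w^2)/(w-1)=\tau$. On $[3,2+\sqrt2]$, its left side has negative derivative and falls from $9/2$ to $0$. So it has a simple root there.

If $m\ge1$, divide by $h^2$. The limiting equation is $(w^2-1)(w-1)(3-w)=0$, which has the simple root $w=3$.

In both cases the root persists, and $z_-$ depends continuously on $z_+$.

*The choice of branch.* We have
$$
a_-^2b_-=w+O(h)\in(2.9,\,3.5),\qquad a_-^2(1-c_-)=1+O(h),\qquad |a_-|=(1+O(h^3))\,|a_+/\theta|.
$$
Use the first root in (11) on a small compact neighborhood of $\mathcal B\cap\{|a|\le2a_0\}$. Use the second on such a neighborhood of $\mathcal B\cap\{|a|\ge2a_0\}$. In both cases $z_-\in\mathcal B$. Let $S$ be the union of the two images. This proves assertions 1 and 2.

*Expansion.* The scalar factor in assertion 3 has order $h^{-2}$. For the matrix, $\gamma_b=B_{11}b-1$ gives
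$$
(1-\alpha_1B_{11}(z_-))\,\gamma_b(z_-)=B_{11}(z_-)\,b-1=\gamma_b(z)+2L+O(hL).
$$
If $m=0$, the product in assertion 3 therefore equals $-u^2(2w^2-\tau)/(w-1)+O(h)$. Its modulus exceeds $2$.

If $m\ge1$, let $\Sigma=\operatorname{diag}(h,1,\dots,1)$. Since $w=3+O(h)$,
$$
I-\alpha_1B(z_-)=\Sigma\left[\begin{pmatrix}8m&-6\cdot\mathbf 1^T\\-6\cdot\mathbf 1&I_m\end{pmatrix}+O(h)\right]\Sigma,
$$
$$
(I-\alpha_2B(z))\,\Sigma=-\alpha_2\left[\begin{pmatrix}1&2\cdot\mathbf 1^T\\0&I_m\end{pmatrix}+O(h)\right].
$$
The two constant matrices have determinants $-28m$ and $1$. So the least singular value of the product is at least a constant times $\alpha_2h\asymp h^{-1}$. Taking $a_0$ large completes the proof. ∎

### 4.4. Trajectories that never converge: the full iteration

Let $\mathbf A$ be the all-ones tensor. For a small constant $\eta$, assume $\log n/D\le\eta^4$ and $D^2/n\le\eta^4$. Then each of $D^{-1/2}$, $\epsilon_\star$ and $\sqrt n\,\epsilon_\star^2$ is at most $\eta^2$.

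Take $o$ and $\mathcal N$ from Lemma 3.3. Partition the vertices other than $o$ into *blocks*: the sets $\omega\setminus o$ for samples $\omega\ni o$, and the remaining singletons. Let $\xi$ be a vector indexed by these vertices. The pair $(z,\xi)$ represents the rank-one tensor $\mathbf X=[x]$ given by
$$
x_o=a\sqrt D,\qquad x_{\omega\setminus o}=y+\xi_{\omega\setminus o}\ \ (\omega\ni o),\qquad x_v=1+\xi_v\ \text{ otherwise}.
$$
We use the norm
$$
|\xi|_*=\max\Big\{\max_{\text{blocks }I}|\xi_I|,\ \frac{|\xi|}{\eta\sqrt D}\Big\}.
$$
Let $\hat B(z)$ act as $B(z)$ on each block $\omega\setminus o$, and as the identity on the other blocks.

**Lemma 4.5.** *Let $z$ range over a compact set on which $\gamma\ne0$, and let $|\xi|_*\le1$. For small $\eta$, one step of (1) is represented by a continuous map $(z,\xi)\mapsto(z',\xi')$ with*
$$
|z'-\phi(z)|+\big|\xi'-(I-\alpha(z)\hat B(z))\xi\big|_*\le C(\eta+|\xi|_*^2).
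$$
*The constant depends only on $d$ and the compact set.*

*Proof.* Call a vector *negligible* if its $|\cdot|_*$ norm is $O(\eta)$. Put $\Delta_v=x_v-1$ and $u_v=|\xi_v|+1_{\mathcal N}(v)$ for $v\ne o$, and $\Delta_o=u_o=0$. Then $|\Delta_v|\le Cu_v\le C$ and $|\Delta|\le C\sqrt D$. By Lemma 3.3 and Cauchy–Schwarz, for $v\ne o$,
$$
(Mu)_v\le C(\sqrt D\,|\xi|+\log n)\le C\eta D,\qquad \sum_{\omega\in\Omega}q_u(\omega)^2\le C(|\xi|^4+D\log n)\le C\eta^4D^2. \tag{12}
$$
Let $\bar M_{vw}=1/n$ for vertices in different modes, and $0$ otherwise. Applied to the tangent vectors at $\mathbf A$, the RIP gives
$$
\big\|D^{-1}(\operatorname{diag}(\deg)+M)-I-\bar M\big\|_2\le C\eta^2. \tag{13}
$$

*The gradient in the factors.* Define
$$
g_v=\frac1D\sum_{\omega\in\Omega,\ \omega\ni v}(\mathbf X_\omega-1)\prod_{w\in\omega\setminus v}x_w.
$$
A sample avoiding $o$ contributes $\sum_{w\in\omega}\Delta_w+O(q_u(\omega))$ to this sum. We claim that, away from $o$, these samples together contribute $\Delta+\bar M\Delta$ to $g$, up to a negligible vector.

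The Euclidean norm of the discrepancy is $O(\eta^2\sqrt D)$. This follows from (13) for the linear terms, and from Cauchy–Schwarz and the second bound in (12) for the rest. Its entries are $O(\eta)$, by the degree bound and the first bound in (12), because $q_u(\omega)\le C\sum_{w\in\omega\setminus v}u_w$. Omitting the samples through $o$ changes the linear terms only by $O(1_{\mathcal N}/D)$. This proves the claim.

A sample $\omega\ni o$ adds $f\nabla_yf$, evaluated at $(a,x_{\omega\setminus o})$, to its block, with an error $O(D^{-1/2})$. Let $\hat\gamma$ equal $\sqrt D\,\gamma_a(z)$ at $o$, equal $\gamma_y(z)$ on every block $\omega\setminus o$, and vanish elsewhere. Taylor expansion on the blocks gives
$$
g-\bar M\Delta=\hat\gamma+\hat B(z)\xi+e,\qquad |e|_*\le C(\eta+|\xi|_*^2), \tag{14}
$$
away from $o$. At $o$ itself, the left side equals $\hat\gamma_o+O(\eta\sqrt D)$, since the average of $|\xi_{\omega\setminus o}|$ over the samples $\omega\ni o$ is $O(\eta)$.

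*The Riemannian gradient.* If $P_k$ projects onto the $k$-th factor of $\mathbf X$, then
$$
\mathcal P_{\mathbf X}=\sum_kP_1\otimes\dots\otimes P_{k-1}\otimes I\otimes P_{k+1}\otimes\dots\otimes P_d-(d-1)P_1\otimes\dots\otimes P_d.
$$
The factors have norms $1+O(\epsilon_\star)$, and $\|g\|=O(\epsilon_\star)$. Hence
$$
\mathbf Y=J_xg-(d-1)\langle\mathbf E,\mathbf X\rangle_\Omega\,\mathbf X+O(\epsilon_\star^2).
$$
Let $s=\frac1n\sum_v\Delta_v$. Then $J_x\bar M\Delta=(d-1)s\mathbf X+O(\epsilon_\star^2)$. Also, by the claim above,
$$
\langle\mathbf E,\mathbf X\rangle_\Omega=\frac1n\sum_ig_{(2,i)}x_{(2,i)}=s+O(\eta^2\epsilon_\star).
$$
So $\mathbf Y-J_x(g-\bar M\Delta)$ is $\vartheta\mathbf X$, with $\vartheta=O(\eta^2\epsilon_\star)$, plus a tangent vector of norm $O(\epsilon_\star^2)$. The first term is the image under $J_x$ of $\vartheta$ times the second factor. The second has a least-norm preimage of Euclidean norm $O(\sqrt n\,\epsilon_\star^2)=O(\eta^2)$. Both preimages are negligible. Thus $\mathbf Y=J_x\tilde g$, where $\tilde g$ is continuous in $(z,\xi)$ and obeys the same estimates as the left side of (14).

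*The step size.* Because the blocks are disjoint, $\|J_xp\|+\|J_xp\|_\Omega\le C|p|/\sqrt n$ for every vector $p$. Since $|\tilde g-\hat\gamma|\le C\eta\sqrt D$, replacing $\tilde g$ by $\hat\gamma$ changes either norm of $\mathbf Y$ by $O(\eta\epsilon_\star)$.

The mean of $\hat\gamma$ in each mode is $O(\epsilon_\star^2)$, so
$$
\|J_x\hat\gamma\|^2=\epsilon_\star^2\big(|\gamma|^2+O(\eta)\big).
$$
The samples through $o$ contribute $D^2\big(\langle\nabla f,\gamma\rangle^2+O(\eta)\big)$ to $N\|J_x\hat\gamma\|_\Omega^2$. On the other samples, $(J_x\hat\gamma)_\omega=\sum_{v\in\omega}\hat\gamma_v+O(q_u(\omega))$. By (12) and the degree bound, they contribute $D^2\big(|\gamma_y|^2+O(\eta)\big)$. Therefore
$$
\|J_x\hat\gamma\|_\Omega^2=\epsilon_\star^2\big(|R'\gamma|^2+O(\eta)\big).
$$
Since $\langle R,R'\gamma\rangle=|\gamma|^2>0$, we conclude that $\alpha=\alpha(z)+O(\eta)$.

*The retraction.* Let $\hat x=x-\alpha\tilde g$. By (5) and quasi-optimality, the next iterate is within $O(\epsilon_\star^2)$ of $[\hat x]$. Apply Lemma 4.1 with center $[\hat x]$ and rescale the factors. This writes the iterate as $[x']$ with $|x'-\hat x|=O(\sqrt n\,\epsilon_\star^2)=O(\eta^2)$. The choice is continuous, because every leading singular value in the TT-SVD is simple.

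Finally, set $a'=x'_o/\sqrt D$ and $y'=y-\alpha\gamma_y(z)$, using the true step size $\alpha$. Define $\xi'$ so that $(z',\xi')$ represents $x'$. The assertion follows from (14). ∎

*Proof of Theorem 3.2.* First let $r=1$. Take $S$ from Lemma 4.4, and put
$$
\mathcal K=S\times\{|\xi|_*\le\delta\},\qquad \delta\le\delta_0,
$$
with the maximum of the two norms. Apply Lemma 4.5 twice, on a compact neighborhood of $S\cup\phi(S)$. For small $\delta$ and $\eta$, two steps of (1) are represented on $\mathcal K$ by a continuous map $\Theta$. It differs by at most $C(\eta+\delta^2)$ from
$$
\Theta_0(z,\xi)=\Big(\phi^2(z),\ \big(I-\alpha(\phi z)\hat B(\phi z)\big)\big(I-\alpha(z)\hat B(z)\big)\xi\Big).
$$
Choose first $\delta$ and then $\eta$ so that this difference is at most $\delta$.

Fix $p^\star\in\mathcal K$. By assertions 2 and 3 of Lemma 4.4, $\Theta_0$ has a continuous right inverse $\Gamma$ on the closed $\delta$-ball about $p^\star$. Its values lie in $\mathcal K$, because the inverse of the linear part shrinks every block by a factor of at least two. The map
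$$
p\mapsto p^\star-(\Theta-\Theta_0)(\Gamma p)
$$
sends this ball into itself. By Brouwer's theorem it has a fixed point $p$, and then $\Theta(\Gamma p)=p^\star$. Hence $\mathcal K\subset\Theta(\mathcal K)$.

It follows that the compact sets $\{p:\ p,\Theta p,\dots,\Theta^jp\in\mathcal K\}$ are nonempty. They are nested, so some orbit stays in $\mathcal K$ forever. Along this orbit, at even and odd steps alike, $|x-\mathbf 1|\le C\sqrt D$ and $|x_o|\ge c\sqrt D$. The first bound gives $\|\mathbf E_t\|\le C\epsilon_\star$. The slice at $o$ alone gives $\|\mathbf E_t\|\ge c\epsilon_\star$. The step size computation also gives $\|\mathbf Y_t\|\ge c\epsilon_\star$.

For $r>1$, replace the block of $\mathbf A^{(r)}$ on $I_1^d$ by a nearby rank-one tensor $\mathbf X'$, and call the result $\mathbf X$. The residual is supported on $I_1^d$. Restricting a vector of $T_{\mathbf X}$ to this block gives a vector of $T_{\mathbf X'}$, and $T_{\mathbf X'}\subset T_{\mathbf X}$. So the gradient and the step size in (1) are those of the rank-one problem on the block.

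In each stage of the TT-SVD, the unfolding is block diagonal. Its $r$ largest singular values are the leading values of the $r$ blocks. The truncation therefore acts as the rank-one truncation on the first block and leaves the others unchanged.

By Chernoff's inequality, between $Nr^{-d}/2$ and $2Nr^{-d}$ samples fall in $I_1^d$ with probability at least $1-Cn^{-2}$. Given their number, they are independent and uniform there. The case $r=1$ now applies. ∎

## 5. Discussion

In the sparse regime, the radius of convergence of (1) is governed by $N/n^2$, the sampling density of a pair of modes. The order enters the exponents of Theorem 3.1 through the transient of $\rho^{-1}\epsilon^{2d-2}$ iterations, during which a few observed entries can keep the steps short.

The answer is incomplete in three respects.

First, for $d\ge4$, rank above one and $N>n^{d/(d-1)}$, our bounds do not match. The loss comes from the last term in (7), which we could remove only in rank one. We have not treated $N>n^{3/2}$.

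Second, we have not tracked the dependence of the constants on $d,\mu,\kappa$, which is explicit in [1].

Third, Theorem 3.2 is a worst-case statement. It concerns particular tensors, and we do not claim that the non-convergent starting points have positive measure. By continuity, however, for every $T$ there is an open set of starting points whose error remains of order $\sqrt N/n$ for $T$ steps. At that radius, no uniform iteration bound can hold even for almost every starting point.

## Appendix A. Guarantees with additional assumptions

Larger neighborhoods are available when the coherence of the iterates is controlled. Keshavan, Montanari and Oh [15] use a regularizer for matrices. For tensor trains, Cai, Li and Xia [4] trim the iterates and start from an incoherent point, with about $n^{d/2}$ samples. The preconditioned method of [5] also uses trimming. For the Tucker format, Wang, Chen and Wei [6] analyze the trajectory from a spectral initialization by leave-one-out arguments. These results do not cover all starting points of a Frobenius ball for the unmodified iteration, so they are consistent with Theorem 3.2.
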